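\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\B{\mathcal{B}}
\newcommand\M{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand\cR{\mathcal{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\sH{\mathsf{H}}
\newcommand\fQ{\mathfrak{Q}}
\newcommand\ep{\epsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pr}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{\bf Online Local Volatility Calibration from\\ At-the-Money Quotes of a Single Tenor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online calibration, option prices are indexed by the spot at which they were observed. We ask whether the motion of the spot can replace both the strike and the maturity variables of the data. We work with constant carry and with time-homogeneous local volatilities that are measurable, bounded, and bounded away from zero. We prove that the price of the call struck at the spot, known at one arbitrary tenor and at all spots, determines the local volatility. The parameter to data map is an analytic diffeomorphism onto an open subset of $W^{2,\infty}$, and it is bi-Lipschitz between any two volatility bounds. In the reciprocal of the local variance it is the gradient of a concave functional. When the volatility is known outside the observed range of spots, this gives a convex calibration problem with optimal convergence rates. Finally, we show that uniqueness fails at every other fixed moneyness, even among analytic volatilities that are almost constant.
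\end{abstract}

\noindent{\bf Keywords:} Local Volatility Calibration, Online Estimation, Volatility Backbone, Global Uniqueness, Convex Regularization.

\section{Introduction}\label{sec:intro}

The coefficient of Dupire's model \cite{dupire} is usually calibrated to the option prices of a single date, across many strikes and maturities. This is a nonlinear ill-posed problem, whose Tikhonov regularization is studied in \cite{crepey,dsz,eggeng}. Albani and Zubelli \cite{az} proposed to use many dates at once, by indexing prices and local volatilities by the observed spot. See also \cite{aaz}.

In that approach every spot comes with a whole price surface, which already determines the corresponding local volatility. Here we ask how much information the spot variable carries by itself. Suppose that only the at-the-money option of one fixed tenor is recorded while the spot moves. Is the local volatility determined?

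For such a question to make sense, the surfaces attached to different spots must be related. Dynamic consistency provides the relation: it forces all prices to come from a single time-homogeneous model (Proposition~\ref{pr:cons}),
\begin{equation}\label{sde}
dS_\tau=bS_\tau\,d\tau+\sigma(S_\tau)S_\tau\,dW_\tau .
\end{equation}
The constant $b\in\R$ is the carry. Throughout, a \emph{local volatility} is a measurable function $\sigma$ on $(0,\infty)$ that is bounded and bounded away from zero. Functions that agree almost everywhere are identified. Equation \eqref{sde} has a weak solution, unique in law \cite[Section~5.5]{ks}, and the undiscounted call price is
$$
C_\sigma(S,\tau,K)=\E\big[(S_\tau-K)^+\,\big|\,S_0=S\big].
$$
Fix a tenor $T>0$. The curve $S\mapsto C_\sigma(S,T,S)$, or equivalently its implied volatility, is called the \emph{backbone}, after \cite{hklw}. Our inverse problem is to recover $\sigma$ from its backbone. No derivative in strike or maturity is observed, so Dupire's formula does not apply.

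Earlier results on the backbone are mostly asymptotic. For regular $\sigma$, the at-the-money implied volatility tends to $\sigma(S)$ as $T\to0$ \cite{bbf,hklw}, and its slope is related to the skew \cite{bergomi,fukasawa}. For the different data set of one spot, one maturity and many strikes, Bouchouev and Isakov \cite{bi} prove uniqueness under extra conditions, such as knowledge of $\sigma$ on an interval. For perpetual options and for exponentially distributed maturities, the pricing equation is an ordinary differential equation and can be solved for the coefficient \cite{cn,eh}. Global Lipschitz estimates for a diffusivity in terms of one final state are known on bounded domains, for differentiable coefficients, at large times \cite{triki} or with a specially chosen input \cite{linlin}. We know of no earlier uniqueness result for the backbone at a positive tenor.

The closest mathematical precedents lie outside finance. Killip and Vi\c{s}an \cite{kv} show that the diagonal Green's function of a Schr\"odinger operator is an analytic diffeomorphism of a small ball of potentials in $H^{-1}(\R)$. There the inverse is a local formula, whereas ours is not (Remark~\ref{rem:nonlocal}). The idea of proving that the diagonal of a kernel determines a coefficient by means of concavity goes back to Hohenberg, Kohn and Mermin \cite{hk,mermin}.

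This work makes three contributions.

First, we prove that the backbone determines the local volatility, for every $T>0$ and $b\in\R$. No smoothness, smallness or limit at infinity is assumed. Between fixed volatility bounds the inversion loses exactly two derivatives, and the influence of distant quotes decays exponentially on the scale $\sqrt T$ in $\log S$.

Second, we show that the backbone is a gradient with respect to $2/\sigma^2$. If $\sigma$ is known outside the observed range of spots, the least-squares misfit can therefore be replaced by a convex one. The regularized functional then has a unique minimizer, a property left open in \cite{az} for the functional used there. We obtain the optimal convergence rates under a Sobolev bound on the unknown.

Third, we show that $K=S$ is the only fixed moneyness for which uniqueness holds. For each $\vartheta\ne1$ there is a nonconstant analytic local volatility whose implied volatility at tenor $T$ and strike $\vartheta S$ is the same for all $S$. When $b\neq0$, this includes the option struck at the forward.

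Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:forward} studies the forward operator; its key result is the coercivity estimate of Theorem~\ref{th:coer}. The inverse problem is solved in Theorem~\ref{th:main} of Section~\ref{sec:inverse}. Section~\ref{sec:convex} treats noisy data, and Section~\ref{sec:off} treats the other values of the moneyness. The more technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Put $\ep=\sqrt T$ and $\beta=b\sqrt T$, and change variables by $S=e^{\ep x}$, $K=e^{\ep z}$, $\tau=Tt$. The local variance and its reciprocal are
$$
a(x)=\tfrac12\sigma^2(e^{\ep x}),\qquad m=1/a .
$$
We take $m$ as the unknown. The process $X_t=\ep^{-1}\log S_{Tt}$ has generator $a(\partial^2-\ep\partial)+\beta\partial$. Define the normalized price
\begin{equation}\label{price}
u_m(t,x,z)=\ep^{-1}e^{-\ep(\beta t+x+z)/2}\,\E_x\big(e^{\ep X_t}-e^{\ep z}\big)^+ .
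\end{equation}
For $k\in\R$, the quotes of tenor $T$ and moneyness $K/S=e^{\ep k}$ are encoded by
$$
\B_k(m)(x)=u_m(1,x-k/2,x+k/2),\qquad x\in\R .
$$
The backbone is $\B=\B_0$. If $m$ is constant, so is $\B_k(m)$. These operators are defined on the open set
$\M=\{m\in L^\infty(\R):\operatorname{ess\,inf}m>0\}$.
For $0<m_1<m_2$ we let
$$
Q=\{m\in \M:\ m_1\le m\le m_2\}.
$$

We fix an arbitrary $T_0\ge T$. Unless stated otherwise, the positive constants $c,C,\kappa$ depend only on $m_1,m_2,|b|$ and $T_0$, and so do the constants implied by $\asymp$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\R)$ and $\|h\|_r=\|(1-\partial^2)^{r/2}h\|_{L^2}$ for the norm of $H^r(\R)$. The supremum norm is $\|\cdot\|_\infty$. Recall that $1-\partial^2$ is an isomorphism from $W^{2,\infty}(\R)$ onto $L^\infty(\R)$.

We now explain the restriction to \eqref{sde}. Consider, as in \cite{az}, a local variance surface $a(x;t,y)$ for each initial state $x$. Let $p_t(x,dy)$ be the law at time $t$ of the diffusion that starts at $x$ and uses this surface. If the resulting call prices are martingales as the spot moves, whatever the initial spot, then the Chapman--Kolmogorov identity $p_{t+t'}=p_tp_{t'}$ holds. The following consequence is folklore.

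\begin{pr}\label{pr:cons}
Let $a(x;t,y)$ be measurable, continuous in $(t,y)$, bounded, and bounded away from zero. If $p_{t+t'}=p_tp_{t'}$ for all $t,t'\geq0$, then $p_t$ is the transition function of the time-homogeneous model with local variance $y\mapsto a(y;0,y)$.
\end{pr}
\begin{proof}
Let $\phi\in C_c^\infty(\R)$. By It\^o's formula, $(p_{t'}\phi-\phi)(y)/t'$ converges boundedly to $a(y;0,y)(\phi''-\ep\phi')(y)+\beta\phi'(y)$ as $t'\downarrow0$. Compute the right derivative of $t\mapsto p_t\phi(x)$ from this and the Chapman--Kolmogorov identity, and also directly by It\^o's formula. Comparing the results, the finite signed measure
$\varpi=\big(a(x;t,y)-a(y;0,y)\big)p_t(x,dy)$
satisfies $\varpi''+\ep\varpi'=0$. Hence $\varpi=0$. The diffusion started at $x$ therefore solves the time-homogeneous equation, whose solution is unique in law.
\end{proof}

\section{The Forward Operator}\label{sec:forward}

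We work with Laplace transforms in $t$, because the resulting equations involve no derivative of $m$. Set
$$
P^\pm_\mu=-\partial^2+\frac{\ep^2}4\mp\beta m\,\partial+\mu m,
\qquad
\rho(x)=\exp\Big(\frac\beta2\int_0^xm\Big).
$$
The conjugated operators $\rho^{\pm1}P_\mu^\pm\rho^{\mp1}$ correspond to the symmetric bilinear forms
$$
\cE^\pm_\mu(u,v)=\int_\R\Big(u'\mp\frac\beta2mu\Big)\Big(v'\mp\frac\beta2mv\Big)+\Big(\frac{\ep^2}4+\mu m\Big)uv\ dx,
\qquad u,v\in H^1 .
$$
To prove analyticity we also allow $m$ in the set $Q_{\mathbb C}$ of complex measurable functions with $m_1/2\le|m|\le2m_2$ and $|\arg m|\le\pi/16$. Put $\nu=1+\sqrt{T_0}$.

\begin{lem}\label{lem:green}
There is $\mu_0\in[1,C]$ such that the following holds for $m\in Q_{\mathbb C}$ and for $\mu$ in the sector $\Lambda=\{\mu_0+\zeta:|\arg\zeta|\le3\pi/4\}$. For each $y$, there is a unique $g^\pm_\mu(\cdot,y)\in H^1$ with $\cE_\mu^\pm(g^\pm_\mu(\cdot,y),v)=v(y)$ for all $v\in H^1$. The kernel $g^\pm_\mu(x,y)$ is symmetric and continuous in $(x,y)$, and holomorphic in $(\mu,m)$. The kernel
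$$
G_\mu^\pm(x,y)=\big(\rho(y)/\rho(x)\big)^{\pm1}g_\mu^\pm(x,y)
$$
satisfies $P^\pm_\mu G_\mu^\pm(\cdot,y)=\delta_y$. Off the diagonal, the weak derivatives of orders $i,j\in\{0,1\}$ obey
\begin{equation}\label{green}
|\partial_x^i\partial_y^jg^\pm_\mu(x,y)|+|\partial_x^i\partial_y^jG^\pm_\mu(x,y)|\le C|\mu|^{i+j-1/2}e^{-\nu|x-y|}.
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:forward}. For $F(\mu)$ holomorphic and polynomially bounded on $\Lambda$, write
$$
[F]_t=\frac1{2\pi i}\int_{\partial\Lambda}e^{\mu t}F(\mu)\,d\mu,\qquad t>0,
$$
with the contour oriented upwards. The integral converges absolutely, so powers of $|\mu|$ are harmless at a fixed $t$. If $F=O(|\mu|^{-1/2})$, then $[F]_t$ is continuous, is $O(t^{-1/2}e^{\mu_0t})$, and has Laplace transform $F$, by Fubini's theorem and Cauchy's formula. For two such functions it follows that
\begin{equation}\label{conv}
[F_1F_2]_1=\int_0^1[F_1]_t\,[F_2]_{1-t}\,dt .
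\end{equation}

The next identity is also proved in Appendix~\ref{app:forward}. Its two factors reflect the classical duality between the backward equation and Dupire's equation.

\begin{pr}\label{pr:diff}
Let $m,\tilde m\in Q$, and let $\tilde G^+$ be the kernel associated with $\tilde m$. Then
\begin{equation}\label{diff}
u_{\tilde m}(1,x,z)-u_m(1,x,z)=-\int_\R\big[\tilde G^+(x,y)\,G^-(z,y)\big]_1\,(\tilde m-m)(y)\,dy .
\end{equation}
\end{pr}

\begin{theo}\label{th:forward}
For every $k\in\R$, the map $\B_k:\M\to W^{2,\infty}(\R)$ is real analytic. Its derivative at $m\in Q$ is $-\cN^k_m$, where $\cN_m^k$ is the integral operator with kernel
\begin{equation}\label{kernel}
N^k_m(x,y)=\big[G^+(x-k/2,y)\,G^-(x+k/2,y)\big]_1 .
\end{equation}
For $h\in L^2+L^\infty$,
\begin{equation}\label{structure}
(1-\partial^2)\cN_m^kh(x)=w_+(x)h(x+k/2)+w_-(x)h(x-k/2)+\int_\R R(x,y)h(y)\,dy,
\end{equation}
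where $w_\pm(x)=[G^\pm(x\mp k/2,x\pm k/2)]_1$, $|w_\pm|\le C$ and $|N^k_m|+|R|\le Ce^{-|x-y|}$. If $k=0$, then also $|\partial_yR(x,y)|\le Ce^{-|x-y|}$ for $y\ne x$.
\end{theo}
\begin{proof}
Let $m\in Q$ and $\tilde m\in Q_{\mathbb C}$. Put $U(x)=\tilde G_\mu^+(x-k/2,y)$ and $V(x)=G_\mu^-(x+k/2,y)$. Both are Lipschitz, with derivatives of locally bounded variation. Their equations give
$$
(1-\partial_x^2)(UV)=U\,\delta(x+k/2-y)+V\,\delta(x-k/2-y)+r,
$$
$$
r=\Big(1-\frac{\ep^2}2-\mu\tilde m-\mu m\Big)UV+\beta\tilde m\,U'V-\beta m\,UV'-2U'V' .
$$
Here $\tilde m$ is evaluated at $x-k/2$ and $m$ at $x+k/2$, so these coefficients do not depend on $y$. By \eqref{green}, $UV$ and $r$ are bounded by $C|\mu|^2e^{-|x-y|}$. So is $\partial_yr$, when $k=0$ and $y\neq x$. Applying $[\,\cdot\,]_1$ with $\tilde m=m$ gives \eqref{structure} and the bounds.

For general $\tilde m$, the same computation shows that the right-hand side of \eqref{diff}, evaluated at $(x-k/2,x+k/2)$, is a bounded function of $\tilde m\in Q_{\mathbb C}$ with values in $W^{2,\infty}$. Taking $m$ constant, we see that $\B_k$ maps $Q$ into $W^{2,\infty}$. The value of this function at each $x$ is holomorphic in $\tilde m$. A locally bounded Banach-valued map is holomorphic as soon as its compositions with a separating family of functionals are (apply \cite[Theorem~3.1]{an} on complex lines). Since $Q$ is arbitrary, $\B_k$ is analytic on $\M$. Finally, put $\tilde m=m+\theta h$ in \eqref{diff}, divide by $\theta$, and let $\theta\to0$ to obtain \eqref{kernel}.
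\end{proof}

We write $\cN_m=\cN^0_m$. The following estimate is where the condition $K=S$ enters.

\begin{theo}\label{th:coer}
Let $k=0$ and $m\in Q$. Then the kernel of $\cN_m$ is real and symmetric, $w_\pm\ge c$, and
\begin{equation}\label{coer}
\langle\cN_mh,h\rangle\ge c\|h\|_{-1}^2\qquad\text{for all }h\in L^2(\R).
\end{equation}
\end{theo}
\begin{proof}
{\it Heat kernels.} The form $\cE_0^\pm$ is closed and nonnegative in $L^2(m\,dx)$. It defines a self-adjoint operator $\sH^\pm\ge0$. We omit the sign when it plays no role, and denote the inner product of $L^2(m\,dx)$ by $(\cdot,\cdot)_m$. The vector $e_x=(\mu_0+\sH)^{1/2}g_{\mu_0}(\cdot,x)$ depends continuously on $x$, and $v(x)=((\mu_0+\sH)^{1/2}v,e_x)_m$ for $v\in H^1$. Hence, if $(\mu_0+\lambda)F(\lambda)$ is bounded on $[0,\infty)$, the operator $F(\sH)$ has the continuous kernel
$$
\big((\mu_0+\sH)F(\sH)e_x,e_y\big)_m
$$
with respect to $m(y)\,dy$. This kernel is positive semidefinite when $F\ge0$. In particular, $g_\mu$ is the kernel of $(\mu+\sH)^{-1}$, and $q_t:=[g]_t$ is the kernel of $e^{-t\sH}$.

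The factors $\rho$ cancel in the product $G^+(x,y)G^-(x,y)$. Thus, by \eqref{conv},
\begin{equation}\label{product}
N_m^0(x,y)=\int_0^1q^+_t(x,y)\,q^-_{1-t}(x,y)\,dt,\qquad w_\pm(x)=q_1^\pm(x,x).
\end{equation}
This kernel is real and symmetric.

{\it The diagonal.} We have $g_{\mu_0}(x,x)=\sup_v v(x)^2/\cE_{\mu_0}(v,v)\ge c$. For real $\mu\ge\mu_0$ and $\lambda\ge0$,
$$
\frac1{\mu_0+\lambda}\le e^{\mu}e^{-\lambda}+\frac2{\mu+\lambda},
$$
as one sees by treating $\lambda\le\mu$ and $\lambda>\mu$ separately. With \eqref{green}, this gives $c\le e^\mu q_1(x,x)+C\mu^{-1/2}$. Fixing $\mu$ large, we get $q_1^\pm(x,x)\ge c$.

{\it Comparison of kernels.} Write $N\succeq N'$ if $N-N'$ is a positive semidefinite kernel. We have $q^-_{1-t}\succeq q_1^-$. Since $(1-e^{-\lambda})/\lambda\ge1/(\mu_0+\lambda)$, we also have $\int_0^1q_t^+dt\succeq g^+_{\mu_0}$. By Schur's theorem, pointwise products of positive semidefinite kernels are positive semidefinite. So \eqref{product} yields
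$$
N^0_m\ \succeq\ q_1^-\int_0^1q_t^+\,dt\ \succeq\ q_1^-\,g_{\mu_0}^+ .
$$
Put $\chi_z=q^-_{1/2}(\cdot,z)$, so that $q_1^-(x,y)=\int\chi_z(x)\chi_z(y)m(z)\,dz$. For $F\in L^2$,
$$
\iint g_{\mu_0}^+(x,y)F(x)F(y)\,dx\,dy=\sup_{v\in H^1\setminus\{0\}}\frac{\langle F,v\rangle^2}{\cE^+_{\mu_0}(v,v)}\ge c\|F\|_{-1}^2 .
$$
Taking $F=h\chi_z$ and integrating in $z$, we obtain
\begin{equation}\label{local}
\langle\cN_mh,h\rangle\ge c\int_\R\|h\chi_z\|_{-1}^2\,dz .
\end{equation}

{\it Conclusion.} By \eqref{green}, $|\chi_z(x)|+|\chi_z'(x)|\le Ce^{-|x-z|}$. Hence $d(x)=q_1^-(x,x)$ satisfies $d\ge c$ and $|d'|\le C$. For $v\in H^1$, set $v_z=\chi_zv/d$. Then $v=\int\chi_zv_z\,m(z)\,dz$ and $\int\|v_z\|_1^2\,dz\le C\|v\|_1^2$. Therefore
$$
\langle h,v\rangle=\int\langle h\chi_z,v_z\rangle\, m(z)\,dz\le C\Big(\int\|h\chi_z\|_{-1}^2\,dz\Big)^{1/2}\|v\|_1 .
$$
Taking the supremum over $v$ and using \eqref{local} proves \eqref{coer}.
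\end{proof}

We end this section with the derivative at a Black--Scholes model.

\begin{pr}\label{pr:symbol}
Let $m=1/a$ be constant and $k\in\R$. Put $n_t(x)=(4\pi at)^{-1/2}e^{-x^2/(4at)}$ and $p(a)=a^2e^{-a\ep^2/4}n_1(k-\beta)$. Then $w_+=w_-=p(a)/a$, and $\cN_m^k$ is the Fourier multiplier with symbol
\begin{equation}\label{symbol}
\lambda_k(a,\xi)=p(a)\int_0^1\cos(k\xi u/2)\,e^{-a\xi^2(1-u^2)/4}\,du .
\end{equation}
As $|\xi|\to\infty$,
\begin{equation}\label{asym}
(1+\xi^2)\lambda_k(a,\xi)=2a^{-1}p(a)\cos(k\xi/2)+o(1).
\end{equation}
\end{pr}
\begin{proof}
Here $[G^\pm(x,y)]_t=ae^{-a\ep^2t/4}n_t(y-x\mp\beta t)$, which gives $w_\pm$. By \eqref{conv} and the formula for the density of a Brownian bridge,
$$
N_m^k(x,y)=p(a)\int_0^1n_{t(1-t)}\big(y-x-(t-\tfrac12)k\big)\,dt .
$$
Take the Fourier transform and substitute $u=2t-1$ to get \eqref{symbol}. In \eqref{structure}, $R$ is now an integrable function of $x-y$. So \eqref{asym} follows from the Riemann--Lebesgue lemma.
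\end{proof}

\section{The Inverse Problem}\label{sec:inverse}

Estimate \eqref{coer} already gives uniqueness for coefficients whose difference is square integrable. To remove this condition, and to get pointwise estimates, we invert averages of the operators $\cN_m$.

\begin{df}
Let $M\ge1$. An integral operator $\cN$ with real symmetric kernel $N$ is \emph{$M$-admissible} if $\langle\cN h,h\rangle\ge M^{-1}\|h\|_{-1}^2$ on $L^2$, and $(1-\partial^2)\cN=w+\cR$, where $w$ is a function with $M^{-1}\le w\le M$ and $\cR$ is an integral operator whose kernel $R$ satisfies
$$
|N(x,y)|+|R(x,y)|+|\partial_yR(x,y)|\le Me^{-|x-y|}\qquad(y\ne x).
$$
\end{df}

This class is stable under averaging and contains $(1-\partial^2)^{-1}$. By Theorems~\ref{th:forward} and~\ref{th:coer}, there is $M\le C$ for which it contains every $\cN_m$ with $m\in Q$.

\begin{lem}\label{lem:inv}
If $\cN$ is $M$-admissible, then $\cA=(1-\partial^2)\cN$ is invertible on $L^2$ and on $L^\infty$. Its inverse is $1/w$ plus an integral operator with kernel bounded by $Ce^{-\kappa|x-y|}$. Here $C$ and $\kappa\in(0,1/2]$ depend only on $M$.
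\end{lem}
\begin{proof}
Let $h\in L^2$ and write $h=v-v''$, so that $\|v\|_1=\|h\|_{-1}$. Integration by parts on each side of $x$ gives
$$
|\cR h(x)|\le C|v'(x)|+C\int e^{-|x-y|}\big(|v(y)|+|v'(y)|\big)\,dy .
$$
Hence $\|\cR h\|_0\le C\|h\|_{-1}$. Coercivity gives $\|h\|_{-1}\le M\|\cN h\|_1\le M\|\cA h\|_0$. Since $wh=\cA h-\cR h$, we conclude that $\|h\|_0\le C\|\cA h\|_0$. The same bound holds for $(1-\theta)I+\theta\cA$, $0\le\theta\le1$, because the admissible class is convex. By the method of continuity, $\cA$ is invertible on $L^2$.

We next use exponential weights, as in \cite{ct}. Let $\varphi$ be real and bounded, with $|\varphi'|\le\kappa\le1/2$. The kernel of $e^\varphi\cA e^{-\varphi}-\cA$ is at most $Me^{-|x-y|}(e^{\kappa|x-y|}-1)$ in modulus, so this operator has norm at most $4M\kappa$. For small $\kappa$ it follows that $\|e^\varphi\cA^{-1}e^{-\varphi}\|\le C$ on $L^2$. Now
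$$
\cA^{-1}=w^{-1}-w^{-1}\cR w^{-1}+w^{-1}\cR\cA^{-1}\cR w^{-1}.
$$
The kernel of $\cR\cA^{-1}\cR$ is $\langle R(x,\cdot),\cA^{-1}R(\cdot,y)\rangle$. With $\varphi=\kappa\min(|\cdot-y|,|x-y|)$, its modulus is at most
$$
C\|e^{-\varphi}R(x,\cdot)\|_0\,\|e^{\varphi}R(\cdot,y)\|_0\le Ce^{-\kappa|x-y|}.
$$
This proves the kernel bound. The identities $\cA\cA^{-1}=\cA^{-1}\cA=I$ extend from $L^2\cap L^\infty$ to $L^\infty$ by truncation and dominated convergence.
\end{proof}

We can now state the main result.

\begin{theo}[Uniqueness and Stability]\label{th:main}
Let $T>0$ and $b\in\R$.
\begin{enumerate}
\item[(i)] The map $\B$ is a real analytic diffeomorphism from $\M$ onto an open subset of $W^{2,\infty}(\R)$. In particular, if two local volatilities satisfy $C_\sigma(S,T,S)=C_{\tilde\sigma}(S,T,S)$ for all $S>0$, then $\sigma=\tilde\sigma$ almost everywhere.
\item[(ii)] Let $m,\tilde m\in Q$, $h=\tilde m-m$ and $D=(1-\partial^2)(\B(m)-\B(\tilde m))$. For almost every $x$,
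\begin{equation}\label{pointwise}
|h(x)|\le C|D(x)|+C\int_\R e^{-\kappa|x-y|}|D(y)|\,dy,
\end{equation}
and the same holds with $h$ and $D$ interchanged. Thus $\|h\|_{L^p}\asymp\|D\|_{L^p}$ for $1\le p\le\infty$.
\item[(iii)] If moreover $h\in L^2$, then $\|\B(m)-\B(\tilde m)\|_r\asymp\|h\|_{r-2}$ for $0\le r\le2$, and
\begin{equation}\label{mono}
\langle\B(m)-\B(\tilde m),\tilde m-m\rangle\ge c\|\tilde m-m\|_{-1}^2 .
\end{equation}
\end{enumerate}
\end{theo}
\begin{proof}
Since $Q$ is convex, Theorem~\ref{th:forward} gives
$$
\B(m)-\B(\tilde m)=\overline\cN h,\qquad\overline\cN=\int_0^1\cN_{m+\theta h}\,d\theta ,
$$
and $\overline\cN$ is $M$-admissible. This implies \eqref{mono} and the bound for $D$ in terms of $h$. Lemma~\ref{lem:inv} gives \eqref{pointwise}, and Young's inequality completes (ii).

By the same lemma, $\overline\cN:L^2\to H^2$ is an isomorphism with uniform bounds. Being symmetric, it extends by duality to an isomorphism $H^{-2}\to L^2$. Interpolating the operator and its inverse completes (iii).

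Any two elements of $\M$ lie in some $Q$, so $\B$ is injective by (ii). Its derivative $-\cN_m:L^\infty\to W^{2,\infty}$ is invertible at every point, by Lemma~\ref{lem:inv}. The analytic inverse function theorem gives (i).
\end{proof}

Over a finite period the spot visits only a window $(S_{\min},S_{\max})$. The data then determine $\sigma$ inside the window up to an exponentially small error, whatever its values outside.

\begin{cor}\label{cor:window}
Let $\sigma,\tilde\sigma$ correspond to elements of $Q$, and let their backbones agree on $(S_{\min},S_{\max})$, where $0<S_{\min}<S_{\max}<\infty$. For almost every $S$ in this window,
$$
|\sigma(S)-\tilde\sigma(S)|\le C\Big((S_{\min}/S)^{\kappa/\sqrt T}+(S/S_{\max})^{\kappa/\sqrt T}\Big).
$$
If also $\sigma=\tilde\sigma$ outside the window, then $\sigma=\tilde\sigma$ almost everywhere.
\end{cor}
\begin{proof}
The function $D$ vanishes on the window, and $|D|\le C$ elsewhere by (ii). Apply \eqref{pointwise}. In the second case $h\in L^2$, and the left-hand side of \eqref{mono} is zero.
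\end{proof}

\begin{rem}\label{rem:nonlocal}\rm
The error term cannot be replaced by zero. Let $I$ be a bounded open interval, $m=1/a$ a constant, and $f\in C_c^\infty(\R\setminus\overline I)$. For small $\theta$, the coefficient $\B^{-1}(\B(m)+\theta f)$ has the same backbone as $m$ on $I$. If all these coefficients agreed with $m$ on $I$, then $\cN_m^{-1}f$ would vanish on $I$ for every such $f$. The convolution kernel of $\cN_m^{-1}$ would be supported at the origin, so $1/\lambda_0(a,\cdot)$ would be a polynomial. This is impossible, because $\lambda_0(a,\cdot)$ is entire and not constant.
\end{rem}

The uniformity in $T$ also gives an existence result. In particular, every curve that is bounded away from zero and of class $W^{2,\infty}$ in $\log S$ is exactly a backbone at all sufficiently short tenors.

\begin{cor}\label{cor:exist}
Let $\Sigma>0$ satisfy $m_1\le2/\Sigma^2\le m_2$, and let $\zeta\mapsto\Sigma(e^\zeta)$ belong to $W^{2,\infty}$. Put
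$$
\eta=\sqrt T\,\|\partial_\zeta\Sigma(e^\zeta)\|_\infty+T\,\|\partial^2_\zeta\Sigma(e^\zeta)\|_\infty .
$$
If $\eta\le c$, there is exactly one local volatility $\sigma$ whose implied volatility at spot $S$, strike $S$ and tenor $T$ equals $\Sigma(S)$ for all $S$. It satisfies $\|\sigma-\Sigma\|_\infty\le C\eta$.
\end{cor}
\begin{proof}
For a constant $\bar m$, let $B(\bar m)$ be the constant value of $\B(\bar m)$. By Proposition~\ref{pr:symbol} with $k=0$, $B'(\bar m)=-p(1/\bar m)$. So $|B'|+|B''|\le C$ on $[m_1,m_2]$. Let $m^\circ(x)=2/\Sigma(e^{\ep x})^2$. We must solve $\B(m)=f$, where $f=B\circ m^\circ$. For $\eta\le1$, both $(m^\circ)'$ and $f''$ are bounded by $C\eta$.

Apply Theorem~\ref{th:main}(ii) to $m^\circ$ and a rational $\bar m\in[m_1,m_2]$. For almost every $x$,
$$
|(1-\partial^2)\B(m^\circ)(x)-B(\bar m)|\le C|m^\circ(x)-\bar m|+C\eta .
$$
Letting $\bar m\to m^\circ(x)$, we find $\|(1-\partial^2)(\B(m^\circ)-f)\|_\infty\le C\eta$.

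Let $Q'=\{m_1/2\le m\le2m_2\}$, and consider the set of $\theta\in[0,1]$ for which $(1-\theta)\B(m^\circ)+\theta f\in\B(Q')$. It contains $0$. It is closed, because $\B$ is bi-Lipschitz on the complete set $Q'$. The corresponding preimages lie within $C\eta$ of $m^\circ$, hence in the interior of $Q'$ when $\eta$ is small. So the set is also open, by Theorem~\ref{th:main}(i), and it contains $1$. Uniqueness follows from the same theorem.
\end{proof}

\section{Convex Regularization}\label{sec:convex}

By Theorem~\ref{th:main}(iii), recovering $m$ from data with $L^2$ noise is as ill-posed as differentiating twice. We now regularize it.

Fix an open interval $I$, bounded or not, a prior $m_0\in Q$, and $s>0$. Let
$$
\fQ=\{m\in Q:\ m-m_0\in H^s(\R),\ m=m_0\text{ outside }I\}.
$$
We assume that the true coefficient $m^\dagger$ and the observed backbone $B^\delta$ satisfy
\begin{equation}\label{noise}
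m^\dagger\in\fQ,\qquad\|m^\dagger-m_0\|_s\le E,\qquad\|B^\delta-\B(m^\dagger)\|_{L^2(I)}\le\delta ,
\end{equation}
with $E,\delta>0$. In place of the least-squares functional, we minimize over $\fQ$
$$
\mathcal F_\alpha(m)=\Phi(m)+\frac\alpha2\|m-m_0\|_s^2,
$$
where
$$
\Phi(m)=\int_0^1\big\langle B^\delta-\B(m_0+\theta(m-m_0)),\,m-m_0\big\rangle\,d\theta .
$$
Only the values of $B^\delta$ on $I$ enter this expression.

\begin{theo}[Convergence Rates]\label{th:rates}
Assume \eqref{noise}. Then $\Phi$ is strictly convex on $\fQ$, with gradient $B^\delta-\B(m)$. For every $\alpha>0$, $\mathcal F_\alpha$ has a unique minimizer $m_\alpha^\delta$ in $\fQ$, and no other stationary point. If $\alpha=(\delta/E)^{(2s+2)/(s+2)}$, then
$$
\|m^\delta_\alpha-m^\dagger\|_0\le C\,E^{2/(s+2)}\,\delta^{s/(s+2)} .
$$
If $m_0$ is in the $L^\infty$-interior of $Q$, then no reconstruction method has worst-case $L^2$ error $o(\delta^{s/(s+2)})$ under \eqref{noise} as $\delta\to0$.
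\end{theo}
\begin{proof}
Let $m,m+v\in\fQ$, and put $m_\theta=m_0+\theta(m-m_0)$. The kernel bound of Theorem~\ref{th:forward} allows differentiation under the integral. By the symmetry of $\cN_{m_\theta}$, the derivative of $\Phi$ at $m$ in the direction $v$ is
\begin{multline*}
\int_0^1\Big(\langle B^\delta-\B(m_\theta),v\rangle+\theta\langle\cN_{m_\theta}v,m-m_0\rangle\Big)d\theta\\
=\int_0^1\frac d{d\theta}\Big(\theta\langle B^\delta-\B(m_\theta),v\rangle\Big)d\theta=\langle B^\delta-\B(m),v\rangle .
\end{multline*}
By Theorem~\ref{th:main}(iii), this gradient is Lipschitz in $L^2$ and strictly monotone. Hence $\Phi$ is strictly convex, and $\mathcal F_\alpha$ is continuous and strongly convex on the closed convex subset $\fQ$ of $m_0+H^s$. This proves the claims about minimizers.

Let $h=m^\delta_\alpha-m^\dagger$. The derivative of $\mathcal F_\alpha$ at $m_\alpha^\delta$ in the direction $-h$ is nonnegative. With \eqref{mono} and \eqref{noise}, this gives
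$$
c\|h\|_{-1}^2+\alpha\|h\|_s^2\le\delta\|h\|_0+\alpha E\|h\|_s .
$$
Write $\alpha=\ell^{2s+2}$ and $Y^2=\|h\|_{-1}^2+\alpha\|h\|_s^2$. Since $\ell^2\le(1+\xi^2)^{-1}+\ell^{2s+2}(1+\xi^2)^s$, we have $\ell\|h\|_0\le Y$. Thus $Y\le C(\delta/\ell+E\ell^{s+1})$, and
$$
\|h\|_0\le C(\delta\ell^{-2}+E\ell^s).
$$
The stated choice of $\alpha$ means $\ell^{s+2}=\delta/E$, and gives the rate.

For the lower bound, constants may also depend on $I$, $s$ and $E$. Take a small nonzero $\chi\in C_c^\infty(I)$ and put $h_n=n^{-s}\chi(x)\cos nx$. For each fixed $r$ and large $n$, $\|h_n\|_r\asymp n^{r-s}$. So $m_0$ and $m_0+h_n$ both satisfy the first two conditions in \eqref{noise}. Their $L^2$ distance is of order $n^{-s}$, while their backbones differ by at most $Cn^{-s-2}$ in $L^2$. For a suitable $n\asymp\delta^{-1/(s+2)}$, both are compatible with the data $B^\delta=\B(m_0)$.
\end{proof}

The gradient of $\mathcal F_\alpha$ in $H^s$ is Lipschitz and strongly monotone. Projected gradient descent with a small step is therefore a contraction, and converges from every starting point in $\fQ$. The gradient of the misfit is the pricing residual itself, so no adjoint equation has to be solved.

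\section{Away from the Money}\label{sec:off}

For $k\ne0$ the symbol \eqref{symbol} has real zeros. We show that some of them produce exact non-uniqueness for the nonlinear problem.

\begin{theo}\label{th:off}
Let $T>0$, $b\in\R$ and $0<\sigma_1<\sigma_2$, and let $\vartheta>0$ with $\vartheta\ne1$. There are a constant $\sigma_0\in(\sigma_1,\sigma_2)$ and a nonconstant real analytic function $\sigma:(0,\infty)\to(\sigma_1,\sigma_2)$, periodic in $\log S$, such that
$$
C_\sigma(S,T,\vartheta S)=C_{\sigma_0}(S,T,\vartheta S)\qquad\text{for all }S>0 .
$$
\end{theo}

The proof uses bifurcation from a simple eigenvalue \cite{cr}. By \eqref{asym}, a general period would lead to small divisors $\cos(nk\xi/2)$. We avoid them by fixing a period commensurable with $k$, and using the volatility level as the bifurcation parameter. The transversality we need is the following lemma, proved in Appendix~\ref{app:simple}.

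\begin{lem}\label{lem:simple}
Let $k\ne0$ and $a,\xi>0$. If $\lambda_k(a,\xi)=0$, then $\partial_a\lambda_k(a,\xi)\ne0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:off}]
Put $k=\ep^{-1}\log\vartheta$ and $J=(\sigma_1^2/2,\sigma_2^2/2)$.

{\it Choice of the period.} Take $a_*\in J$. By \eqref{asym}, $\lambda_k(a_*,\cdot)$ vanishes at some $\xi_*>0$. By Lemma~\ref{lem:simple} and the implicit function theorem, for every $\xi$ near $\xi_*$ there is $a_0\in J$ with $\lambda_k(a_0,\xi)=0$. Choose such a $\xi$ for which $k\xi/(2\pi)$ is a rational number with odd denominator $j$.

Then $|\cos(nk\xi/2)|$ is bounded away from zero for $n\in\mathbb Z$. By \eqref{asym}, $\lambda_k(a_0,n\xi)$ vanishes for only finitely many $n$. Replace $\xi$ by its largest multiple at which $\lambda_k(a_0,\cdot)$ vanishes. We still have $jk\xi\in2\pi\mathbb Z$, and now, for integer $n$,
\begin{equation}\label{onemode}
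\lambda_k(a_0,n\xi)=0\quad\Longleftrightarrow\quad n=\pm1 .
\end{equation}

{\it Symmetries.} Let $\mathcal X$ be the space of real $2\pi/\xi$-periodic functions in $L^\infty$, and let $\mathsf T_yh=h(\cdot+y)$. Near $(a_0,0)\in\R\times\mathcal X$, define
$$
\Psi(a,h)=(1-\partial^2)\big(\B_k(1/a)-\B_k(1/a+h)\big)=(1-\partial^2)\int_0^1\cN^k_{1/a+\theta h}\,h\,d\theta .
$$
This map is analytic and commutes with translations, so it takes values in $\mathcal X$. It also commutes with the reflection $\check h(x)=h(-x)$. Indeed, the kernels of $\check m$ and $m$ are related by $G^\pm_{\check m}(x,y)=G^\mp_m(-x,-y)$, and then \eqref{kernel} gives $N^k_{\check m}(x,y)=N^k_m(-x,-y)$.

{\it The linearization.} By \eqref{structure} and Proposition~\ref{pr:symbol}, $\partial_h\Psi(a_0,0)$ is a positive multiple of $\mathsf T_{-k/2}(I+\mathsf T_k)$, plus convolution with an integrable function. The convolution is compact on $\mathcal X$. Since $j$ is odd and $\mathsf T_k^j=I$ on $\mathcal X$,
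$$
(I+\mathsf T_k)(I-\mathsf T_k+\dots+\mathsf T_k^{j-1})=2I .
$$
So $\partial_h\Psi(a_0,0)$ is Fredholm of index zero. Let $\Pi$ be the Fourier projection onto the span of $\cos\xi x$ and $\sin\xi x$. It commutes with $\partial_h\Psi(a,0)$ for every $a$. By \eqref{onemode}, $\partial_h\Psi(a_0,0)$ is injective on $\ker\Pi$, and hence invertible there.

{\it Reduction.} By the implicit function theorem, for $a$ near $a_0$ and small $v\in\Pi\mathcal X$, the equation
$$
(I-\Pi)\Psi(a,v+\psi)=0
$$
has a unique small solution $\psi=\psi(a,v)\in\ker\Pi$, which is analytic in $(a,v)$. By uniqueness, $\psi(a,0)=0$, and $\psi(a,\cdot)$ commutes with translations and with the reflection.

Take $v=t\cos\xi x$ and $h=v+\psi(a,v)$. Then $h$ is even, and so
$$
\Psi(a,h)=t\,\phi(a,t)\cos\xi x,
$$
where $\phi$ is continuous and $\phi(a,0)=(1+\xi^2)\lambda_k(a,\xi)$. By Lemma~\ref{lem:simple}, $\phi(\cdot,0)$ changes sign at $a_0$. Hence, for every small $t\ne0$, there is $a\in J$ close to $a_0$ with $\phi(a,t)=0$. For this pair, $\B_k(1/a+h)=\B_k(1/a)$ and $\|h\|_\infty=O(t)$. The function $h$ is not constant, because $\Pi h=v\ne0$.

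{\it Regularity.} The map $y\mapsto\mathsf T_yh=\mathsf T_yv+\psi(a,\mathsf T_yv)$ is analytic with values in $L^\infty$. Its derivatives at $y=0$ are the weak derivatives of $h$. Thus $\|h^{(n)}\|_\infty\le A^{n+1}n!$ for some $A$, and $h$ is real analytic. For small $t$, the volatilities corresponding to $1/a$ and $1/a+h$ have the required properties.
\end{proof}

\section{Conclusions}

For a time-homogeneous local volatility that is bounded above and away from zero, one quote per spot is enough, provided the option is struck at the spot. The reason is formula \eqref{product}: the sensitivity to $2/\sigma^2$ is, up to sign, an average of products of positive definite kernels. Global uniqueness, Lipschitz stability and a convex calibration method all follow from it. At any other fixed moneyness the data can miss a periodic oscillation of the volatility altogether.

Two questions remain. The set of backbones is open and contains the slowly varying curves of Corollary~\ref{cor:exist}, but we have no intrinsic description of it. Also, Theorem~\ref{th:off} shows that a dense set of constant volatilities is not identifiable away from the money. We do not know whether this holds for every constant volatility.

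\appendix
\section{Technical Proofs}

\subsection{Proofs of Results from Section~\ref{sec:forward}}\label{app:forward}

We shall use the following estimate, valid on every interval $J$ of length one, for $v\in W^{2,\infty}(J)$ and $|\mu|\ge1/2$:
\begin{equation}\label{interior}
\|v'\|_{L^\infty(J)}\le C\big(|\mu|\,\|v\|_{L^\infty(J)}+\|P_\mu^\pm v\|_{L^\infty(J)}\big).
\end{equation}
It follows from the interpolation inequality $\|v'\|\le\theta\|v''\|+C_\theta\|v\|$ in $L^\infty(J)$, with $\theta$ small.

\begin{proof}[Proof of Lemma~\ref{lem:green}]
Put $\nu'=\nu+|\beta|m_2$ and $Y(v)^2=\|v'\|_0^2+|\mu|\|v\|_0^2$. For bounded real $\varphi$ with $|\varphi'|\le\nu'$,
$$
\cE_\mu^\pm(e^{-\varphi}v,e^\varphi\bar v)=\|v'\|_0^2+\mu\int m|v|^2+O\big(\|v\|_0\|v'\|_0+\|v\|_0^2\big).
$$
After multiplication by $e^{-i(\arg\mu)/2}$, both main integrands have argument at most $7\pi/16$ in modulus. The error is $O(|\mu|^{-1/2}Y(v)^2)$, and $|\mu|\ge\mu_0/\sqrt2$ on $\Lambda$. For large $\mu_0$ we therefore have
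\begin{equation}\label{lax}
\operatorname{Re}\Big(e^{-i(\arg\mu)/2}\,\cE^\pm_\mu(e^{-\varphi}v,e^\varphi\bar v)\Big)\ge c\,Y(v)^2 .
\end{equation}
With $\varphi=0$, the Lax--Milgram lemma gives existence and uniqueness of $g_\mu^\pm(\cdot,y)$. The kernel is symmetric because the form is, and continuous because $y\mapsto\delta_y$ is continuous into $H^{-1}$. It is holomorphic because the form is polynomial in $(\mu,m)$. The equation for $G^\pm_\mu$ follows from the identity
$$
\cE_\mu^\pm(\rho^{\pm1}u,\rho^{\mp1}v)=\int u'v'\mp\beta mu'v+\Big(\frac{\ep^2}4+\mu m\Big)uv\ dx,\qquad v\in C_c^\infty .
$$

Now take $\varphi=\nu'\min(|\cdot-y|,n)$ and $v=e^\varphi g_\mu^\pm(\cdot,y)$ in \eqref{lax}. This gives
$$
c\,Y(v)^2\le|v(y)|\le\|v\|_\infty\le|\mu|^{-1/4}Y(v),
$$
so $\|v\|_\infty\le C|\mu|^{-1/2}$. Letting $n\to\infty$, we get $|g_\mu^\pm(x,y)|\le C|\mu|^{-1/2}e^{-\nu'|x-y|}$.

By \eqref{lax}, a solution of the homogeneous equation that lies in $H^1$ of a half-line and vanishes at its endpoint is zero. So $g_\mu^\pm$ has the usual Sturm--Liouville product form
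$$
g^\pm_\mu(x,y)=(\rho^{\pm1}\phi)(x)\,(\rho^{\pm1}\psi)(y)\quad(x\le y),\qquad P^\pm_\mu\phi=P^\pm_\mu\psi=0 .
$$
Apply \eqref{interior} to $\phi$ on $[x-1,x]$ and to $\psi$ on $[y,y+1]$, and use $|\rho'/\rho|\le|\beta|m_2$. This proves \eqref{green} for $g_\mu^\pm$, with $\nu'$ in place of $\nu$. The estimate for $G_\mu^\pm$ follows, since $|\rho(y)/\rho(x)|^{\pm1}\le e^{|\beta|m_2|x-y|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:diff}]
Let $\mu$ be real and large. Call a function \emph{moderate} if it is $O(e^{\ep|x|/2})$, and recall that $\nu>\ep/2$. For moderate $F$, the function $v=\int G_\mu^+(\cdot,y)F(y)\,dy$ is a moderate $W^{2,\infty}_{\rm loc}$ solution of $P_\mu^+v=F$. For any such solution, $v'$ and $v''$ are moderate, by \eqref{interior} and the equation.

It\^o's formula holds for functions with an absolutely continuous derivative. Applied to $e^{-(\mu+\beta\ep/2)t+\ep X_t/2}v(X_t)$, it gives
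$$
v(x)=\E_x\int_0^\infty e^{-(\mu+\beta\ep/2)t+\ep(X_t-x)/2}\,(F/m)(X_t)\,dt .
$$
Here we used that $X$ has bounded coefficients, so that its exponential moments grow at most exponentially in $t$. In particular, moderate solutions are unique.

Fix $z$, and let $f(x)=2\ep^{-1}\big(\sinh(\ep(x-z)/2)\big)^+$. By \eqref{price} and the last formula, the Laplace transform $v$ of $t\mapsto u_m(t,\cdot,z)$ is the moderate solution of $P_\mu^+v=mf$. Put $\Gamma=\mu v-\beta v'-f$, a continuous moderate function. Then
$$
(\partial^2-\ep^2/4)v=m\Gamma,\qquad(\partial^2-\ep^2/4)f=\delta_z .
$$
Applying $\partial^2-\ep^2/4$ to the definition of $\Gamma$, we obtain
$$
-\Gamma''+\frac{\ep^2}4\Gamma-\beta(m\Gamma)'+\mu m\Gamma=\delta_z .
$$
That is, $\int\Gamma\,P_\mu^-\psi=\psi(z)$ for $\psi\in C_c^\infty$. By mollification and truncation, this extends to $\psi=\int G_\mu^-(\cdot,y)\phi(y)\,dy$ with $\phi\in C_c^\infty$, since such a $\psi$ and its first two derivatives are $O(e^{-\nu|x|})$. Hence $\Gamma(y)=G^-_\mu(z,y)$.

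Let $\tilde v$ and $\tilde P^+_\mu$ correspond to $\tilde m$. Subtracting the two equations gives $\tilde P_\mu^+(\tilde v-v)=-(\tilde m-m)\Gamma$. Therefore
$$
\tilde v(x)-v(x)=-\int\tilde G^+_\mu(x,y)\,G_\mu^-(z,y)\,(\tilde m-m)(y)\,dy .
$$
The right-hand side is holomorphic and $O(|\mu|^{-1})$ on $\Lambda$, and prices are continuous in $t$. Uniqueness of the Laplace transform gives \eqref{diff}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

Put $\omega=|k|\xi/2>0$, $\gamma=a\xi^2/4>0$, and
$$
F=\int_0^1\cos(\omega u)e^{\gamma u^2}du,\qquad F_1=\int_0^1u\sin(\omega u)e^{\gamma u^2}du .
$$
Since $\lambda_k=p(a)e^{-\gamma}F$, we must exclude that $F=\partial_\gamma F=0$. Integrating the derivatives of $\sin(\omega u)e^{\gamma u^2}$ and of $u\cos(\omega u)e^{\gamma u^2}$ gives
$$
\omega F+2\gamma F_1=e^\gamma\sin\omega,\qquad F-\omega F_1+2\gamma\,\partial_\gamma F=e^\gamma\cos\omega .
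$$
Suppose that $F=\partial_\gamma F=0$, and set $\zeta=\omega-2i\gamma$. Then $e^{\gamma+i\omega}=-F_1\zeta$, and in particular $F_1\ne0$.

Now $F$ is the real part of $\int_0^1e^{\gamma u^2+i\omega u}du$. Deform the path into the two upward vertical half-lines starting at $0$ and at $1$. The first contributes a purely imaginary number. The second gives
$$
F=\operatorname{Im}\big(e^{\gamma+i\omega}Z\big)=-F_1\operatorname{Im}(\zeta Z),\qquad Z=\int_0^\infty e^{-\gamma v^2-\zeta v}\,dv .
$$
Let $V$ be a centered Gaussian variable of variance $2\gamma$, so that $e^{-\gamma v^2}=\E e^{-ivV}$. By the symmetry of $V$, $Z=\E(\zeta+iV)^{-1}=\E\big[\zeta/(\zeta^2+V^2)\big]$. Hence
$$
\operatorname{Im}(\zeta Z)=\operatorname{Im}(\zeta^2)\ \E\frac{V^2}{|\zeta^2+V^2|^2}\ne0,
$$
because $\operatorname{Im}(\zeta^2)=-4\omega\gamma$. This contradicts $F=0$. \qed

\begin{thebibliography}{99}\small
\bibitem{aaz} V.~Albani, U.~M. Ascher and J.~P. Zubelli. Local volatility models in commodity markets and online calibration. \emph{J. Comput. Finance} 21, 2018.
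\bibitem{az} V.~Albani and J.~P. Zubelli. Online local volatility calibration by convex regularization. \emph{Appl. Anal. Discrete Math.} 8, 2014. arXiv:1211.0170.
\bibitem{an} W.~Arendt and N.~Nikolski. Vector-valued holomorphic functions revisited. \emph{Math. Z.} 234, 2000.
\bibitem{bbf} H.~Berestycki, J.~Busca and I.~Florent. Asymptotics and calibration of local volatility models. \emph{Quant. Finance} 2, 2002.
\bibitem{bergomi} L.~Bergomi. \emph{Stochastic Volatility Modeling}. CRC Press, 2016.
\bibitem{bi} I.~Bouchouev and V.~Isakov. Uniqueness, stability and numerical methods for the inverse problem that arises in financial markets. \emph{Inverse Problems} 15, 1999.
\bibitem{cn} P.~Carr and S.~Nadtochiy. Local variance gamma and explicit calibration to option prices. \emph{Math. Finance} 27, 2017.
\bibitem{ct} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
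\bibitem{cr} M.~G. Crandall and P.~H. Rabinowitz. Bifurcation from simple eigenvalues. \emph{J. Funct. Anal.} 8, 1971.
\bibitem{crepey} S.~Cr\'epey. Calibration of the local volatility in a generalized Black--Scholes model using Tikhonov regularization. \emph{SIAM J. Math. Anal.} 34, 2003.
\bibitem{dsz} A.~De~Cezaro, O.~Scherzer and J.~P. Zubelli. Convex regularization of local volatility models from option prices: convergence analysis and rates. \emph{Nonlinear Anal.} 75, 2012.
\bibitem{dupire} B.~Dupire. Pricing with a smile. \emph{Risk} 7, 1994.
\bibitem{eggeng} H.~Egger and H.~W. Engl. Tikhonov regularization applied to the inverse problem of option pricing: convergence analysis and rates. \emph{Inverse Problems} 21, 2005.
\bibitem{eh} E.~Ekstr\"om and D.~Hobson. Recovering a time-homogeneous stock price process from perpetual option prices. \emph{Ann. Appl. Probab.} 21, 2011.
\bibitem{fukasawa} M.~Fukasawa. Short-maturity skew stickiness ratio under local volatility. arXiv:2609.11586, 2026.
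\bibitem{hklw} P.~S. Hagan, D.~Kumar, A.~S. Lesniewski and D.~E. Woodward. Managing smile risk. \emph{Wilmott Magazine}, 2002.
\bibitem{hk} P.~Hohenberg and W.~Kohn. Inhomogeneous electron gas. \emph{Phys. Rev.} 136, 1964.
\bibitem{ks} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.
\bibitem{kv} R.~Killip and M.~Vi\c{s}an. KdV is well-posed in $H^{-1}$. \emph{Ann. of Math.} 190, 2019.
\bibitem{linlin} C.-L. Lin and Y.-H. Lin. Global recovery of a scalar diffusivity from a single final state. arXiv:2610.32063, 2026.
\bibitem{mermin} N.~D. Mermin. Thermal properties of the inhomogeneous electron gas. \emph{Phys. Rev.} 137, 1965.
\bibitem{triki} F.~Triki. Coefficient identification in parabolic equations with final data. \emph{J. Math. Pures Appl.} 148, 2021.
\end{thebibliography}

\end{document}
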